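# Lower Bounds and a Half-Integer Dichotomy for Two-State Spin Systems on Graphs That Are Sparse on Average

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang proved strong spatial mixing for two-state spin systems without hard constraints when $(d-1)\tanh J<1$. Here $J$ bounds the absolute inverse temperature, and $d$ bounds the average degree along self-avoiding paths of logarithmic length. We ask how far this condition can be improved for real $d\ge3$. Let $\kappa(d)$ be the geometric interpolation of $d-1$ between consecutive integers. We show that strong spatial mixing holds when $\kappa(d)\tanh J<1$, and we construct trees on which it fails when $\kappa(d)\tanh J>1$.

Whether this is also the threshold for approximating the partition function depends on the arithmetic of $d$. If $2d$ is an integer, approximation is NP-hard whenever $\kappa(d)\tanh J>1$. If $2d$ is not an integer, we give an FPTAS, for arbitrary external fields, that works strictly beyond the mixing threshold. So for $d\ge3$, unless P = NP, the two thresholds coincide exactly when $2d$ is an integer.

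## I. Introduction

Approximating a partition function reduces to approximating marginal probabilities. For two-state spin systems, Weitz [15] expressed a marginal by a recursion on the tree of self-avoiding walks. The recursion can be truncated when distant spins have little influence, a property known as strong spatial mixing. For the zero-field antiferromagnetic Ising model on graphs of maximum degree $d\ge3$, this method is optimal. It works when $(d-1)\tanh J<1$, and Sly and Sun [14] and Galanis, Štefankovič and Vigoda [5] proved hardness when $(d-1)\tanh J>1$.

Mossel and Sly [10] replaced the maximum degree by the largest average degree along a self-avoiding path, in their study of the ferromagnetic Ising model. Zhang [17] extended their mixing result to all two-state systems without hard constraints, and observed that the condition $(d-1)\tanh J<1$ is tight on the $d$-regular tree. An average degree is a real number, however. Both this example and the hardness results above match the condition only when $d$ is an integer.

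Later work uses the connective constant, which is the growth rate of the number of self-avoiding paths [12], [13]. Recently Li and Yang [8] obtained an FPTAS for multi-spin systems with positive interactions when this rate times the contraction coefficient of an edge is less than one. For two spins that coefficient is $\tanh J$. These results take the growth rate as a hypothesis, so they do not identify the threshold in terms of $d$.

In this paper we find the mixing threshold for every real $d\ge3$, and we decide when it is also the computational threshold. The first step is short: $d-1$ can be replaced by a number $\kappa(d)$, which is smaller unless $d$ is an integer, and trees of the kind studied by Lyons [9] allow no further improvement. Our main lower bound is NP-hardness beyond this threshold when $2d$ is an integer. It comes from a gadget that transmits a fixed amount of correlation, although the degrees along every path across it fall short of $d$ by an arbitrarily large total.

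We then show that this lower bound extends to no other $d\ge3$, unless P = NP. Growth rate $\kappa(d)$ requires typical paths to use the degrees $\lfloor d\rfloor$ and $\lfloor d\rfloor+1$ in the extreme proportion allowed. A rooted tree can arrange this level by level, but only for $O(\log n)$ levels. If $2d$ is not an integer, no edge has mean endpoint degree $d$. A region that sustains the proportion for longer must therefore contain many edges above $d$, and a theorem of Seymour [11] then yields a cycle whose average degree exceeds $d$. Such cycles are allowed when their length is $O(\log n)$, and our algorithm treats each long one as a single block.

The closest combinatorial result is due to Eisner and Hoory [4]. For a fixed connected graph of minimum degree at least three, they show that the growth rate of the universal cover equals the degree-weighted geometric mean of the degrees minus one only if the graph is regular or bipartite biregular. We need a gap that is uniform over all graphs, from a hypothesis on self-avoiding paths only. Recursions on blocks were used earlier, for other purposes, by Yin and C. Zhang [16] and in [8].

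Section II gives the definitions and results. Section III proves the lower bounds and the estimate behind the algorithm. Section IV presents the algorithm, and Section V lists what remains open. Two technical lemmas are proved in the Appendix.

## II. Preliminaries and Main Results

### A. Two-State Spin Systems

Let $G=(V,E)$ be a simple graph with $n$ vertices. A two-state system without hard constraints gives $\sigma\in\{\pm1\}^V$ the weight $\exp(\sum_{uv}\beta_{uv}(\sigma_u,\sigma_v)+\sum_v h_v(\sigma_v))$, where all the functions are real-valued. Up to an explicit constant factor, this equals
$$\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{v\in V}B_v\sigma_v\Big),\qquad J_{uv}=\frac14\sum_{i,j=\pm1}ij\,\beta_{uv}(i,j),$$
for suitable fields $B_v$. We use this form throughout. The partition function $Z(G)$ is the sum of the weights, and $X$ is a configuration drawn with probability proportional to its weight. Fixing a spin amounts to deleting its vertex and changing the neighboring fields.

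The system has *strength at most $J$* if $|J_{uv}|\le J$ for every edge. The fields are unrestricted. We write $\theta=\tanh J$ and
$$\phi_{uv}(x)=\operatorname{artanh}(\tanh J_{uv}\tanh x),\qquad\text{so that}\qquad|\phi_{uv}|\le J,\quad|\phi_{uv}'|\le\theta. \tag{1}$$

An FPTAS takes a system with rational edge and vertex weights and a precision $\epsilon$. It computes $Z(G)$ within a factor $e^{\epsilon}$ in deterministic time polynomial in the input size and $1/\epsilon$.

### B. Definitions and Notations

Paths and cycles never repeat a vertex, and $|\Gamma|$ is the number of vertices of $\Gamma$. The degree of $v$ in $G$ is $\delta_v$.

**Definition 2.1** (Maximum Average Degree [10], [17]) Let $\Delta(G,l)$ be the maximum of $\frac1l\sum_{i=1}^j\delta_{v_i}$ over all paths $v_0,\dots,v_j$ with $j\le l$. Let $\mathcal G(d,a)$ be the class of graphs with $\Delta(G,l)\le d$ for some integer $1\le l\le a\log n$. Given $d$, the *excess* of a vertex is $w(v)=\delta_v-d$. The excess of a path or cycle is the sum over its vertices.

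**Definition 2.2** For $d\ge2$ and $D=\lfloor d\rfloor$, put
$$\kappa=\kappa(d)=(D-1)^{D+1-d}D^{\,d-D},\qquad \nu=\log\frac{D}{D-1}.$$

The function $\kappa$ is continuous and increasing. It satisfies $\kappa(d)\le d-1$, with equality only at integers. By strict concavity of the logarithm, every integer $j\ge1$ satisfies
$$j-1\le\kappa e^{\nu(j-d)},\qquad\text{with equality if and only if }j\in\{D,D+1\}. \tag{2}$$

**Definition 2.3** (Strong Spatial Mixing) Strong spatial mixing holds for $(d,J)$ if there are constants $K$ and $\rho<1$ with the following property. For all $k,l\ge1$, every system of strength at most $J$ on a graph with $\Delta(G,l)\le d$, and any two configurations $\sigma_\Lambda,\tau_\Lambda$ that agree within distance $kl$ of a vertex $v$,
$$|P(X_v=+\mid\sigma_\Lambda)-P(X_v=+\mid\tau_\Lambda)|\le K\delta_v\rho^{kl}.$$

This is the form of decay obtained in [17, Theorem 2.1]. The constants do not depend on $n$.

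**Proposition 2.1** *Let $\Delta(G,l)\le d$ and $W\ge2dl$. Then every path has excess at most $W$. Let $N(v,j)$ count the non-backtracking walks $v=v_0,\dots,v_{j+1}$ with $v_0,\dots,v_j$ distinct. Then $N(v,j)\le\delta_v\kappa^je^{\nu W}$, and $N(v,j)\le\delta_v\kappa^j$ if $l$ divides $j$.*

**Proof:** Cutting a path into pieces of at most $l$ edges gives $\sum_{i=1}^j\delta_{v_i}\le dl\lceil j/l\rceil$. So $\sum_{i=1}^jw(v_i)$ is at most $dl$, and at most $0$ if $l$ divides $j$. Since $\delta_{v_0}\le dl$, the first claim follows. The non-backtracking random walk from $v$ follows a given walk with probability $\delta_v^{-1}\prod_{i=1}^j(\delta_{v_i}-1)^{-1}$. These probabilities sum to at most one, so (2) gives both bounds on $N$. $\Box$

We quote two results. In *$\theta$-percolation*, each edge is open independently with probability $\theta$.

**Proposition 2.2** ([7, Theorems 1.16 and 3.21]) *On a finite multigraph with zero fields and all couplings equal to $J>0$, the correlation $E[X_uX_v]$ is at least the probability that $u$ and $v$ are connected in $\theta$-percolation.*

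**Proposition 2.3** (Seymour [11]) *Let $\chi$ be a nonnegative rational function on the edges of a graph. Suppose $\chi(e)\le\sum_{e'\in Y\setminus\{e\}}\chi(e')$ for every edge cut $Y$ and every $e\in Y$. Then $\chi$ is a nonnegative linear combination of indicator functions of cycles.*

### C. Main Results

**Theorem 2.1** *Let $d\ge3$.*

*(a) If $\kappa(d)\tanh J<1$, then strong spatial mixing holds for $(d,J)$. Moreover, for every $a$ there is an FPTAS for systems of strength at most $J$ on $\mathcal G(d,a)$.*

*(b) If $\kappa(d)\tanh J>1$, then strong spatial mixing fails for $(d,J)$, already for the zero-field Ising model on trees.*

**Theorem 2.2** *Let $d\ge3$ with $2d$ an integer, and let $\kappa(d)\tanh J>1$. There are $c,\varepsilon,l_0>0$ for which the following problem is NP-hard. Given a graph with $\Delta(G,l)\le d-\varepsilon$ for all $l\ge l_0$, approximate within a factor $e^{cn}$ the partition function with zero fields and all couplings equal to $-J$.*

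Remark: For integer $d$ and without the slack $\varepsilon$, hardness is known from [5], [14].

**Theorem 2.3** *Let $d\ge3$ with $2d$ not an integer. There is $\mu<\kappa(d)$, depending only on $d$, such that for every $a$ and every $J$ with $\mu\tanh J<1$ there is an FPTAS for systems of strength at most $J$ on $\mathcal G(d,a)$.*

Let $\widehat J(d)=\operatorname{artanh}(1/\kappa(d))$ be the mixing threshold. Let $J^*(d)$ be the supremum of those $J$ for which, for every $a$, systems of strength at most $J$ on $\mathcal G(d,a)$ have an FPTAS. Since $\mathcal G(d,a)$ grows with $d$, the three theorems give the following.

**Corollary 2.1** *Assume P $\ne$ NP and let $d\ge3$. If $2d$ is an integer, then $J^*(d)=\widehat J(d)$. Otherwise*
$$\widehat J(d)<J^*(d)\le\widehat J\big(\lfloor2d\rfloor/2\big).$$

Remark: For $d\ge3$, Zhang's condition is therefore optimal only at integers. At $d=7/2$ it reads $\tanh J<2/5$, whereas both thresholds lie at $\tanh J=1/\sqrt6$. The gap $J^*-\widehat J$ tends to zero as $d$ approaches a multiple of $1/2$. From above this follows from the corollary, and from below it follows from the slack in Theorem 2.2.

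## III. Proofs

Both lower bounds use the following trees. Suppose $\kappa(d)\theta>1$. Choose $d'\in(2,d)$ with $\kappa(d')\theta>1$, and put $s=d-d'$. Let $T_h$ be the rooted tree of height $h$ in which each vertex at depth $i<h$ has
$$k_i=\lfloor(i+1)(d'-1)\rfloor-\lfloor i(d'-1)\rfloor$$
children.

**Lemma 3.1** *Every path $\Gamma$ in $T_h$ has $w(\Gamma)\le2-s|\Gamma|$, even if one extra edge is attached to the root and to each leaf. In $\theta$-percolation, the root is connected to a leaf with probability at least some $\pi_0>0$ independent of $h$.*

**Proof:** A vertex at depth $i$ has degree at most $k_i+1$. The sum of $k_i+1-d'$ over any interval of depths lies in $(-1,1)$. A path consists of at most two monotone pieces, which gives the first claim.

Each $k_i+1$ is an equality case of (2) for $d'$. Hence the number $N_i$ of vertices at depth $i$ is at least $\kappa(d')^i/2$. We use the second moment method, as in [9]. Let $Y$ count the leaves connected to the root. Two independent uniform leaves have the same ancestor at depth $i$ with probability $1/N_i$, so
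$$\frac{E[Y^2]}{E[Y]^2}\le\sum_{i=0}^h\frac{\theta^{-i}}{N_i}\le2\sum_{i\ge0}(\kappa(d')\theta)^{-i}=:\frac1{\pi_0}.$$
Thus $P(Y>0)\ge\pi_0$. $\Box$

**Proof of Theorem 2.1:** For (a), we combine Proposition 2.1 with the argument of [17, Theorem 3.1]. The marginal at $v$ equals the root marginal of Weitz's tree [15]. On that tree the half log-odds satisfy $x_u=B_u+\sum_{u'}\phi_{uu'}(x_{u'})$, where $u'$ runs over the children of $u$. The two boundary conditions agree down to depth $kl$, and there are at most $N(v,kl)$ vertices at depth $kl+1$. By (1), the two values at the root differ by at most $2J\theta^{kl}N(v,kl)$. So the probabilities differ by at most $J\delta_v(\kappa\theta)^{kl}$. The FPTAS is given in Section IV.

For (b), Lemma 3.1 gives $\Delta(T_h,l)\le d'+2/l\le d$ for all $l\ge2/s$. Put coupling $J$ on every edge, merge the leaves into one vertex, and apply Proposition 2.2. It shows that changing all leaves from $-$ to $+$ raises the probability of $+$ at the root by at least $\pi_0$. This holds for every $h$, so Definition 2.3 fails. $\Box$

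For Theorem 2.2 we also need a graph that joins the leaves of two such trees. When $2d$ is an integer, put $D_1=\lfloor d\rfloor$ and $D_2=\lceil d\rceil$. Then $D_1+D_2=2d$ and $\kappa^2=(D_1-1)(D_2-1)$.

**Lemma 3.2** *Under the hypotheses of Theorem 2.2, there are $\pi_1>0$ and bipartite graphs, called cores, with the following properties. The degrees are at most $D_1$ on the first side and at most $D_2$ on the second. Some vertices of degree two on the second side are designated as ports, and the number of ports can be arbitrarily large. A uniformly random pair of distinct ports is connected in $\theta$-percolation with probability at least $\pi_1$.*

The proof is in the Appendix.

**Proof of Theorem 2.2:** We first build a *wire*. Take two copies of $T_h$ and a core with enough ports. Join each leaf to its own port by a *connector*, which is a path with three edges for the first tree and four edges for the second. Attach a new *terminal* vertex to each root. The wire is bipartite, with its terminals in opposite classes.

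Assign leaves to ports by a uniformly random injection. With probability at least $\pi_0^2$, each root is connected within its tree to a leaf. Choose one such leaf in each tree without looking at the injection. Their ports form a uniform pair. Hence the terminals are connected with probability at least
$$\pi_2=\pi_0^2\pi_1\theta^9,$$
which does not depend on $h$. Fix an injection for which this bound holds.

Give every edge coupling $-J$, and sum out all spins except those of the terminals $u,u'$. By spin symmetry the result has the form $Ae^{-J'\sigma_u\sigma_{u'}}$. Flipping one class of the bipartition makes the wire ferromagnetic. So Proposition 2.2 gives $J'\ge\tanh J'\ge\pi_2$.

Next consider a path in the wire that avoids the terminals. Each maximal segment $\Gamma'$ in a tree has excess at most $2-s|\Gamma'|$. Each maximal segment in the core has excess at most $1/2$, because it alternates sides and ports now have degree at most $3\le D_2$. Connector vertices have negative excess, and between consecutive segments lies a whole connector, whose interior has excess at most $-2$. The path therefore has excess at most $2$. If it runs from root to root, its excess is at most $2-2sh$.

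By [1], there is $\gamma>0$ such that it is NP-hard to approximate the maximum cut of an $N$-vertex cubic graph within $\gamma N$. Put $m=\lceil2/(\gamma\pi_2)\rceil$, and then choose $h$ with $2sh\ge3m+3$. The wire is now a fixed graph, with $n_0$ vertices say. Form $G$ by replacing each edge of the cubic graph with $m$ parallel wires. Then $n=O(N)$ and
$$Z(G)=(Ae^{-J'})^{3mN/2}\sum_{\sigma\in\{\pm1\}^N}e^{2mJ'\operatorname{cut}(\sigma)}.$$
An approximation within $e^{cn}$ determines the maximum cut within $(N+cn)/(2m\pi_2)$. For small $c$ this is at most $\gamma N/2$. The constants $A$ and $J'$ are needed only to fixed precision.

It remains to bound $\Delta(G,l)$. Let $\Gamma$ be a path through $j\ge1$ of the original vertices, each of which has degree $3m$. It crosses $j-1$ wires and has at most two further pieces. Hence
$$w(\Gamma)\le3mj+(j-1)(2-2sh)+4\le3m+5-j.$$
The final bound also holds when $j=0$. Since $|\Gamma|\le(j+1)n_0$, every path satisfies $w(\Gamma)\le3m+6-|\Gamma|/n_0$. Therefore $\Delta(G,l)\le d-1/(2n_0)$ for all $l\ge2n_0(3m+6)$. $\Box$

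We now prepare for Theorem 2.3. For the rest of this section, $d\ge3$ and $2d$ is not an integer. Let $\eta\in(0,1/4]$ be the distance from $d$ to the nearest multiple of $1/2$, and put $\alpha=\eta/16$. Fix an integer $g\ge192/\eta$ such that
$$2Dr\,e^{-\nu\alpha r/8}\le1/D\qquad\text{for all }r\ge g. \tag{3}$$

Let $V_0$ be the set of vertices of degree $D$ or $D+1$, so that $|w|<1$ on $V_0$. A cycle $C$ in $G[V_0]$ is *short* if $|C|<g$. It is *heavy* if $|C|\ge g$ and $w(C)\ge\alpha|C|$. Let $\mathcal C$ be a maximal family of vertex-disjoint cycles, each short or heavy. Let $R$ be the set of vertices of $V_0$ that it does not cover. By maximality, every cycle $C$ in $G[R]$ satisfies
$$|C|\ge g\qquad\text{and}\qquad w(C)<\alpha|C|. \tag{4}$$

In the next two lemmas, $U\subseteq R$, $H=G[U]$, and $b$ is the number of edges of $G$ with exactly one endpoint in $U$.

**Lemma 3.3** *Let $E_0$ be the set of edges of $H$ that lie in a cut of $H$ with at most two edges. Then $|E_0|\le12(b+|U|/g)$.*

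The proof is in the Appendix. The next lemma is where the arithmetic of $d$ enters.

**Lemma 3.4** *For an edge $e=uv$, put $w(e)=(w(u)+w(v))/2$. Then*
$$\sum_{e\in E(H)}\big(w(e)+\eta/6\big)\le32b.$$

**Proof:** Since $w(e)+d$ is a multiple of $1/2$, every edge of $H$ has $\eta\le|w(e)|\le1$. Define $\chi(e)=0$ if $e$ is a bridge of $H$, $\chi(e)=2$ if $e\notin E_0$ and $w(e)>0$, and $\chi(e)=1$ otherwise.

We check the hypothesis of Proposition 2.3. Every cut is a disjoint union of minimal nonempty cuts, so it suffices to consider these. A minimal cut of size one is a bridge and has value $0$. Larger minimal cuts contain no bridge. If the size is two, both edges have value $1$. If the size is at least three, all values lie in $\{1,2\}$. The hypothesis holds in each case.

So $\chi$ is a nonnegative combination of cycles. Every cycle has $\sum_{e\in C}w(e)=w(C)$. With $m=|E(H)|$, (4) therefore gives
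$$\sum_e\chi(e)w(e)\le\alpha\sum_e\chi(e)\le\eta m/8.$$
For $e\notin E_0$ we have $\chi(e)w(e)=\frac32w(e)+\frac12|w(e)|\ge\frac32w(e)+\frac\eta2$. For $e\in E_0$ this lower bound holds after subtracting $2$. Since $3|U|\le2m+b$, Lemma 3.3 gives $2|E_0|\le48b+24m/g\le48b+\eta m/8$. Combining these bounds,
$$\frac32\sum_ew(e)+\frac{\eta m}{4}\le48b.\qquad\Box$$

The algorithm will follow walks that may jump across a heavy cycle. Let $S(u)$ be the vertex set of the heavy cycle of $\mathcal C$ through $u$, or $\{u\}$ if there is none. A *route of length $L$* is a sequence
$$u_1,z_1,u_2,z_2,\dots,u_L,z_L,u_{L+1}$$
with $z_i\in S(u_i)$ and $z_iu_{i+1}\in E$, such that $S(u_1),\dots,S(u_{L+1})$ are pairwise disjoint. Step $i$ is a *jump* if $z_i\ne u_i$. Let $\Sigma_L$ be the sum of $2^{\text{number of jumps}}$ over all routes of length $L$.

**Theorem 3.1** *There are $K_0$ and $\mu<\kappa$, depending only on $d$, with the following property. If $W\ge0$ and every path of $G$ has excess at most $W$, then*
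$$\Sigma_L\le K_0n^2e^{\nu W}\mu^L\qquad\text{for all }L\ge g.$$

**Proof:** *Step 1: weighting the routes.* Put $\omega(u,u)=w(u)$, and $\omega(u,z)=\alpha|S(u)|/4$ for $z\in S(u)\setminus\{u\}$. The two arcs of a heavy cycle $C$ between distinct vertices, endpoints included, have total excess at least $w(C)-2$. So one of them has excess at least $\alpha|C|/2-1\ge\alpha|C|/4$. Replacing each jump by such an arc turns a route into a path. Hence every route satisfies
$$\sum_{i=1}^L\omega(u_i,z_i)\le W. \tag{5}$$
For a parameter $0<t\le\nu/2$, define
$$q(u,z)=2^{\mathbf 1[z\ne u]}\,\kappa^{-1}e^{-(\nu-t)\omega(u,z)}.$$
By (5),
$$\Sigma_L\le\kappa^Le^{\nu W}\sum_{\text{routes}}\ \prod_{i=1}^Lq(u_i,z_i). \tag{6}$$
For $v\in V_0$, (2) gives $q(v,v)=e^{tw(v)}/(\delta_v-1)$, and $1/2\le e^{tw(v)}\le2$.

*Step 2: two matrices.* A *cell* is a cycle of $\mathcal C$ or a vertex not covered by $\mathcal C$. A *link* is an edge of $G$ that is not an edge of a cycle of $\mathcal C$. A *flag* is a pair $(v,e)$, where $e$ is a link at $v$. The flag is *inner* if $v\in R$, and *outer* otherwise.

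Let $F$ be the permutation matrix that exchanges the two flags of each link. Let $Q$ be the following symmetric matrix, with one block for each cell and zero diagonal. For distinct flags $f,f'$ at vertices $u,z$ of the same cell:

- if the cell is a vertex or a heavy cycle, $Q(f,f')=q(u,z)$;
- if the cell is a short cycle $C$, then $Q(f,f')=\sum_\Gamma\prod_{v\in\Gamma}q(v,v)$, summed over the paths $\Gamma$ along $C$ from $u$ to $z$.

We bound the row sums of $Q$ at outer flags.

- At a vertex $v\notin V_0$, the row sum is $(\delta_v-1)\kappa^{-1}e^{-(\nu-t)(\delta_v-d)}$. At $t=0$ this is less than one, by (2). It tends to zero as $\delta_v\to\infty$, uniformly for $t\le\nu/2$.
- At a vertex $u$ of a heavy cycle there are $\delta_u-3$ other flags, and $(\delta_u-3)/(\delta_u-1)\le1-2/D$. By (3), the row sum is at most $e^t(1-2/D)+1/D$.
- On a short cycle, the row sum at $t=0$ is the probability that a non-backtracking random walk, entering through the given flag, takes a link before going once around the cycle. So the row sum is at most $e^{tg}(1-D^{-g})$.

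Consequently there are $\xi\in(0,1/6]$ and $t_0\in(0,\nu/2]$, depending only on $d$, such that all these row sums are at most $1-\xi$ when $t\le t_0$. The corresponding blocks then have norm at most $1-\xi$.

At $v\in R$ the block of $Q$ is $e^{tw(v)}\big(\Pi-\frac{1}{\delta_v-1}(I-\Pi)\big)$, where $\Pi$ is the orthogonal projection onto constant vectors. Define a block diagonal matrix $M$ by
$$M_v=e^{tw(v)}\Big(\Pi+\frac{1}{\delta_v-1}(I-\Pi)\Big)\quad(v\in R),$$
and by $(1-\xi)I$ on the other cells. Then $M$ is positive definite, and
$$\|M^{-1/2}QM^{-1/2}\|\le1,\qquad\|M^{-1}\|\le2D. \tag{7}$$

*Step 3: a spectral gap.* Write $f\sim f'$ if $f$ and $f'$ are the two flags of a link, or are distinct flags at the same vertex of $R$. Each flag has at most $D+1$ neighbors. Put $w_f=w(v)$ for an inner flag at $v$, and $w_f=0$ for an outer flag. With sums over unordered pairs, define
$$\mathcal E(y)=\sum_{f\sim f'}(y_f-y_{f'})^2+\sum_{f\text{ outer}}y_f^2.$$
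For $v\in R$, the quadratic form of $M_v^{-1}$ is
$$e^{-tw(v)}\Big(\sum_{f\text{ at }v}y_f^2+\frac{\delta_v-2}{\delta_v}\sum_{\{f,f'\}\text{ at }v}(y_f-y_{f'})^2\Big). \tag{8}$$
Also, $\|y\|^2-\langle y,Fy\rangle$ is the sum of $(y_f-y_{f'})^2$ over the links. Using $e^{-tw}\ge1-tw$, $e^{-tw}(\delta_v-2)/\delta_v\ge1/6$ and $(1-\xi)^{-1}\ge1+\xi$, we obtain
$$\langle y,(M^{-1}-F)y\rangle\ge\xi\,\mathcal E(y)-t\sum_fw_fy_f^2. \tag{9}$$

We control the last sum by the level set argument used for Cheeger's inequality. For a set $A$ of flags, let $\partial(A)$ be the number of outer flags in $A$ plus the number of pairs $f\sim f'$ with exactly one member in $A$. Let $U$ consist of the vertices of $R$ all of whose flags are in $A$.

A flag of $A$ at a vertex outside $U$ is outer or has a neighbor outside $A$. So there are at most $\partial(A)$ such flags. An edge leaving $U$ is a link, and its far flag is either one of these or lies outside $A$. Hence $b\le2\partial(A)$, and at most $3\partial(A)$ flags of $A$ do not belong to edges of $G[U]$. Lemma 3.4 gives
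$$\sum_{f\in A}(w_f+\eta/6)\le64b+6\partial(A)\le134\,\partial(A).$$
Apply this to $A=\{f:y_f^2>r\}$ and integrate over $r>0$. By the Cauchy–Schwarz inequality, with $K_1=134\sqrt{2D+3}$,
$$\sum_f\Big(w_f+\frac\eta6\Big)y_f^2\le134\Big(\sum_{f\sim f'}|y_f^2-y_{f'}^2|+\sum_{f\text{ outer}}y_f^2\Big)\le K_1\sqrt{\mathcal E(y)}\,\|y\|.$$
Now fix $t=\min\{t_0,\ \xi\eta/(3K_1^2)\}$. Substituting in (9) and minimizing over $\mathcal E(y)$ gives
$$\langle y,(M^{-1}-F)y\rangle\ge\Big(\frac{t\eta}{6}-\frac{t^2K_1^2}{4\xi}\Big)\|y\|^2\ge\frac{t\eta}{12}\|y\|^2.$$
Replacing each $y_f$ by $|y_f|$ does not decrease $|\langle y,Fy\rangle|$, and by (8) it does not increase $\langle y,M^{-1}y\rangle$. So (7) yields $|\langle y,Fy\rangle|\le(1-c_0)\langle y,M^{-1}y\rangle$ for all $y$, where $c_0=t\eta/(24D)$. Equivalently, $\|M^{1/2}FM^{1/2}\|\le1-c_0$. There are at most $n^2$ flags, so a second use of (7) gives
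$$\langle\mathbf 1,F(QF)^{j-1}\mathbf 1\rangle\le2Dn^2(1-c_0)^j\qquad(j\ge1). \tag{10}$$

*Step 4: summing over routes.* Each edge $z_iu_{i+1}$ of a route is a link or an edge of a short cycle of $\mathcal C$. Consecutive edges of the second kind form a path in one short cycle. So a route of length $L$ uses $j\ge\lfloor L/g\rfloor$ links.

Fix these links, with their order and directions. Between consecutive links the route stays in one cell, and the possible pieces have total $q$-weight at most the corresponding entry of $Q$. The possible pieces before the first link have total weight at most $e^{\nu d}$ at a single vertex, at most $2$ on a heavy cycle by (3), and at most $2g$ on a short cycle. Those after the last link have total weight at most $2g$.

Hence the sum in (6) is at most a constant depending on $d$ times the sum of (10) over $j\ge\lfloor L/g\rfloor$. The theorem follows with $\mu=\kappa(1-c_0)^{1/g}$. $\Box$

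## IV. Approximating Partition Function

For $U\subseteq V$, fields $B$ on $U$, and $u\in U$, let
$$x(U,B,u)=\frac12\log\frac{P(X_u=+)}{P(X_u=-)}$$
in the system on $G[U]$. The algorithm alternates between two identities.

The first is one step of Weitz's recursion [15]. Let $v_1,\dots,v_k$ be the neighbors of $u$ in $U$. Obtain $B^i$ from $B$ by adding $J_{uv_j}$ at $v_j$ for $j<i$, and $-J_{uv_j}$ at $v_j$ for $j>i$. Changing the spin that $u$ presents to its neighbors, one edge at a time, gives
$$x(U,B,u)=B_u+\sum_{i=1}^k\phi_{uv_i}\big(x(U\setminus\{u\},B^i,v_i)\big). \tag{11}$$

The second concerns a set $S=\{s_1,\dots,s_r\}\subseteq U$ with $s_1=u$. For $\tau\in\{\pm1\}^{i-1}$, let $x_{i,\tau}$ be the half log-odds at $s_i$ when $s_1,\dots,s_{i-1}$ are fixed to $\tau$ and $s_{i+1},\dots,s_r$ are fixed to $-$. Raising the spins one at a time gives
$$\frac{P(X_S=\sigma)}{P(X_S\equiv-)}=e^{\Phi(\sigma)},\qquad\Phi(\sigma)=2\sum_{i:\,\sigma_i=+}x_{i,(\sigma_1,\dots,\sigma_{i-1})}.$$
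Therefore
$$x(U,B,u)=\frac12\log\frac{\sum_{\sigma:\sigma_1=+}e^{\Phi(\sigma)}}{\sum_{\sigma:\sigma_1=-}e^{\Phi(\sigma)}},\qquad\frac1{P(X_S\equiv-)}=\sum_\sigma e^{\Phi(\sigma)}. \tag{12}$$
Suppose each $x_{i,\tau}$ is known within $\varepsilon_i$. The term with $i=1$ does not occur in the denominator, so (12) gives $x(U,B,u)$ within
$$\varepsilon_1+2\sum_{i\ge2}\varepsilon_i. \tag{13}$$
It gives $\log P(X_S\equiv-)$ within twice this amount.

In the procedure below, $U$ is always a union of sets $S(v)$.

**Procedure Estimate$(U,B,u,L)$**

1. If $L=0$, return $B_u$.
2. Put $S=S(u)$. Expand every $x_{i,\tau}$ once by (11). The resulting systems live on $U\setminus S$. Evaluate them by Estimate with depth $L-1$.
3. Substitute these values in (12), and return the estimate of $x(U,B,u)$.

**Algorithm for Partition Function $Z(G)$**

**Input:** a system of strength at most $J$ on $G\in\mathcal G(d,a)$, and a precision $\epsilon\in(0,1)$.

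**Output:** an estimate of $Z(G)$.

1. Choose $\mathcal C$ greedily. List the distinct sets $S(v)$ as $S_1,\dots,S_k$.
2. For each $j$, fix the spins of $S_1,\dots,S_{j-1}$ to $-$. Run Estimate with depth $L$ at a vertex of $S_j$. Use (12) to obtain an estimate $\widehat p_j$ of the conditional probability that $X_{S_j}\equiv-$.
3. Output the weight of the all-minus configuration divided by $\prod_j\widehat p_j$.

**Proof of Theorem 2.3:** Put $W=2da\log n$. By Proposition 2.1, Theorem 3.1 applies. Take $\mu$ from that theorem and suppose $\mu\theta<1$.

We first bound the error. Let $e_L(U,u)$ be the supremum, over all fields, of the error of Estimate. By (1) and (11), $e_0\le Jn$. By (1) and (13),
$$e_L(U,u)\le\theta\sum_{z\in S(u)}2^{\mathbf 1[z\ne u]}\sum_{\substack{u'\in U\setminus S(u)\\ zu'\in E}}e_{L-1}(U\setminus S(u),u').$$
Iterating this inequality produces a sum over routes, so its right side is at most $Jn\theta^L\Sigma_L$. Each $\log\widehat p_j$ has at most twice this error. The total error in $\log Z(G)$ is therefore at most
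$$2Jn^2\theta^L\Sigma_L\le2JK_0n^4e^{\nu W}(\mu\theta)^L.$$
This is at most $\epsilon$ for some $L\ge g$ with $L=O(\log(n/\epsilon))$.

We next bound the running time. The vertices of a cycle form a path, so a heavy cycle has at most $W/\alpha=O(\log n)$ vertices. By Proposition 2.1, only polynomially many paths have at most $\max\{g,W/\alpha\}$ vertices. Hence all short and heavy cycles can be listed, and $\mathcal C$ can be found, in polynomial time. Apart from its recursive calls, each call of Estimate takes $2^{O(W)}n^{O(1)}$ operations.

A recursive call is specified by a route of length at most $L$, together with a choice of $\tau$ at each jump. The other steps have $i=1$ and involve no choice. Since $w(v)\ge-d$, (5) gives
$$\sum_{\text{jumps }i}|S(u_i)|\le4(W+dL)/\alpha.$$
So each route accounts for at most $2^{O(W+L)}$ calls. There are at most $n^{2g}$ routes of each length below $g$, and Theorem 3.1 bounds the number of longer ones. The total number of operations is $(n/\epsilon)^{O(1)}$. Finally, the formulas for $x$ and $\log P$ in (11) and (12) are Lipschitz in the maximum norm with constant $O(n)$, so polynomially many bits of precision suffice. $\Box$

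For the FPTAS in Theorem 2.1(a), run the same algorithm with $\mathcal C=\emptyset$, which is Weitz's algorithm. Routes are then paths, and Proposition 2.1 gives $\Sigma_L\le n^2e^{\nu W}\kappa^{L}$. The analysis above applies whenever $\kappa\theta<1$.

## V. Conclusion and Further Work

For maximum average degree $d\ge3$, the factor $d-1$ in Zhang's mixing condition can be lowered to $\kappa(d)$ and no further. Assuming P $\ne$ NP, the same limit applies to approximating the partition function exactly when $2d$ is an integer.

For the other values of $d$ we have not determined $J^*(d)$. The gap supplied by Theorem 3.1 is very small, and it would be interesting to know whether, for large $d$, the truth is close to the upper bound in Corollary 2.1. We have also not treated $2<d<3$, where vertices of degree two make the second term of (8) vanish. Subdivided cubic graphs suggest that the numbers $2+1/k$ play the role of the half-integers in that range.

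## Appendix

**Proof of Lemma 3.2:** Choose $\zeta\in(0,1)$ so small that $p'=(1-\zeta)\theta+\zeta\theta^3>1/\kappa$, and choose $p\in(1/\kappa,p')$.

Take $(D_1,D_2)$-biregular bipartite graphs $Y_0$ on $N\to\infty$ vertices with two properties. First, for a constant $\iota>0$, every set of $k\le N/2$ vertices has at least $\iota k$ outgoing edges. Second, for each fixed $r$, all but $o(N)$ balls of radius $r$ are trees. Random biregular graphs have both properties with high probability. Indeed, their second eigenvalue is at most $\sqrt{D_1-1}+\sqrt{D_2-1}+o(1)$ by [3, Theorem 4], which is bounded away from the top eigenvalue $\sqrt{D_1D_2}$. Their expected number of cycles of each fixed length is bounded.

We first find a large cluster by sprinkling, following Alon, Benjamini and Stacey [2]. Since $p\kappa>1$, there is $\psi>0$ such that each vertex of the infinite biregular tree lies in an infinite $p$-cluster with probability at least $5\psi$. Call a $p$-cluster of $Y_0$ *big* if it has at least $r$ vertices. For fixed $r$ and large $N$, the big clusters contain at least $4\psi N$ vertices in expectation. So with probability at least $\psi$ they contain at least $3\psi N$ vertices. Condition on such an outcome.

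Open further edges independently with probability $p_0$, where $(1-p)(1-p_0)=1-p'$. Suppose that no resulting cluster has at least $\psi N$ vertices. Then the big $p$-clusters can be divided into two groups, each with at least $\psi N$ vertices, that no open path joins.

There are at most $2^{N/r}$ divisions. For each of them, Menger's theorem gives at least $\iota\psi N$ edge-disjoint paths between the groups. Since $Y_0$ has at most $D_2N/2$ edges, at least half of these paths have at most $\lambda=D_2/(\iota\psi)$ edges. The conditional probability of failure is therefore at most
$$2^{N/r}(1-p_0^\lambda)^{\iota\psi N/2},$$
which tends to zero if $r$ is a large enough constant. Thus for large $N$, with probability at least $\psi/2$, $p'$-percolation on $Y_0$ has a cluster with at least $\psi N-1$ open edges.

Now form $Y$ by replacing each edge of $Y_0$, independently with probability $\zeta$, by a path with three edges. On each such path, designate the new vertex on the second side as a port. The degree bounds hold. Perform $\theta$-percolation on $Y$, and call an edge of $Y_0$ open if it, or its whole replacement, is open. This is $p'$-percolation on $Y_0$. Given its outcome, each open edge carries a port independently with probability $\zeta\theta^3/p'$.

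Hence the expected number of ordered pairs of distinct connected ports is at least $c_1N^2$, for a constant $c_1>0$. Fix $Y$ for which the conditional expectation is at least this large. It has between $\sqrt{c_1}N$ and $D_2N$ ports, so we may take $\pi_1=c_1/D_2^2$. $\Box$

**Proof of Lemma 3.3:** We may assume $U\ne\emptyset$. By the theorem of Gomory and Hu [6], there is a tree on $U$ with the following property. For all $u\ne v$, deleting some edge of the tree path from $u$ to $v$ splits $U$ into the two sides of a minimum $u$–$v$ cut of $H$.

Contract every tree edge whose cut has at least three edges. Let $r$ be the number of nodes that remain. Every edge of $E_0$ lies in one of the $r-1$ remaining cuts, so $|E_0|\le2(r-1)$. We may assume $r\ge2$.

Suppose the contracted tree has $\lambda$ leaves. It has at most $\lambda$ nodes of degree at least three, and its nodes of degree two form at most $2\lambda$ paths. Divide these paths into disjoint triples of consecutive nodes, leaving at most two nodes of each path unused. If there are $\lambda'$ triples, then $r\le6\lambda+3\lambda'$.

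Each leaf or triple corresponds to a set $Y\subseteq U$, and these sets are disjoint. At most two edges of $H$ leave the set of a leaf, and at most four leave the set of a triple. In both cases at most $|Y|+1$ edges leave $Y$. If $|Y|<g$, then $H[Y]$ is a forest by (4). The degrees in $H$ of the vertices of $Y$ then sum to at most
$$2(|Y|-1)+|Y|+1<3|Y|.$$
All these vertices have degree at least three in $G$, so one of them has an edge leaving $U$.

Thus at most $b$ of the sets have fewer than $g$ vertices, and at most $|U|/g$ have $g$ or more. Hence $|E_0|\le12(\lambda+\lambda')\le12(b+|U|/g)$. $\Box$
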